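# A SHARP TAIL THRESHOLD FOR RATE OPTIMALITY OF KERNEL DENSITY ESTIMATES UNDER A BOUND ON THE CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a square integrable density $f$, let $D(f)$ consist of the densities whose characteristic functions are bounded in modulus by that of $f$. We ask how much an arbitrary estimator can gain over the best kernel estimator in maximum mean integrated squared error on $D(f)$. If $f$ is uniformly Hölder continuous and $\int_{|x|>t}f=O(t^{-1})$, the gain is asymptotically at most the factor $15/8$, and we determine exactly when there is no gain. For every $0<q<1$, however, some uniformly Hölder continuous $f$ with $\int_{|x|>t}f=O(t^{-q})$ permits a gain by a power of the sample size $n$. At this $f$, every sequence of nonrandom kernels has $n^{1/2}\|f_n-f\|^2\to\infty$ in probability, while for a nonlinear estimator the same quantity tends to 0 almost surely.

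Key Phrases: Minimax lower bounds; Kernel density estimation; Characteristic functions; Tail restrictions.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f\in L_2(-\infty,\infty)$ with characteristic function $\phi_f$, and let $\|\cdot\|$ be the $L_2$-norm. By a *kernel estimator* we mean

$$f_n(x)=n^{-1}\sum_{i=1}^nK_n(x-X_i),$$

where $K_n\in L_2$ incorporates the bandwidth and is nonrandom unless otherwise stated. Cheng and Serfling (1979) bound all moments of $\|f_n-f\|$ for certain estimators of this type. They deduce almost sure rates and, for use in estimating functionals such as $\int f^2$, the property

$$n^{1/2}\|f_n-f\|^2\to_p0. \tag{A}$$

One group of their results assumes smoothness of $f$, combined in the Lipschitz case with the *$q$-th order tail restriction* $\int_{|x|>t}f=O(t^{-q})$. Another assumes *algebraic decrease of degree $p$*, meaning that $|t|^p|\phi_f(t)|$ has a finite positive limit as $|t|\to\infty$.

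In both groups (their Theorems 1–4), $f$ enters the proof only through the integrated squared bias, which is increasing in $m=|\phi_f|$. The bounds therefore hold throughout

$$D(f)=\{\text{densities } g:\ |\phi_g(t)|\le m(t)\text{ for all }t\}.$$

The limit to their improvement on this class, by estimators $g_n$ of any kind, is

$$R_n=R_n(f)=\inf_{g_n}\ \sup_{g\in D(f)}E_g\|g_n-g\|^2.$$

We compare $R_n$ with

$$I_n=\frac1{2\pi}\int\frac{m^2}{1+nm^2}\,dt,\qquad J_n=\frac1{2\pi}\int\frac{m^2(1-m^2)}{1+(n-1)m^2}\,dt.$$

Watson and Leadbetter (1963) showed that $J_n$ is the least risk at $f$ of any kernel estimator. One has $0\le I_n-J_n\le\|f\|^2/n$, and a suitable kernel has risk at most $I_n$ on all of $D(f)$.

Our lower bounds require two conditions:

$$\int|t|^\delta m^2(t)\,dt<\infty\quad\text{for some }\delta>0, \tag{S}$$

$$\int|x|^af^2(x)\,dx<\infty\quad\text{for some }a>1. \tag{T}$$

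Under these, Theorem 1 gives $\liminf R_n/I_n\ge8/15$, and Theorem 2 shows that $R_n/I_n\to1$ if and only if $I_{2n}/I_n\to1/2$. The function $m$ may oscillate and vanish in any manner compatible with (S) and (T). Both conditions hold for every uniformly Hölder continuous density with the tail restriction of order 1.

Theorem 3 shows that the order 1 cannot be lowered. For each $0<q<1$ we construct a uniformly Hölder continuous $f$, with the tail restriction of order $q$, for which $R_n/J_n$ is bounded by a negative power of $n$. Property (A) fails at this $f$ for all kernel estimators, and even for symmetric kernels chosen from the data. Yet a thresholding estimator has property (A) throughout $D(f)$. The reason is that nonnegativity of $g$, together with the location of the support of $\phi_g$, forces $g$ to have a sparse representation.

The closest earlier result is that of Donoho, Liu and MacGibbon (1990). For Gaussian observations with separate bounds on the coordinates of the mean, linear estimators are minimax within the factor $1.25$, whatever the bounds. Theorems 1 and 3 show how far this principle extends to densities on the line.

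Exact minimax constants for densities are known for particular classes. See Efromovich and Pinsker (1982), Golubev (1992), Schipper (1996) and Efromovich (2008) for Sobolev, analytic and related ellipsoids, and Hasminskii and Ibragimov (1990) for bounded spectra. Kim (2014) finds the minimax rate for normal mixtures, which form a subclass of $D(f)$ for normal $f$. From this literature we borrow the device of perturbing a widely spread density. Rigollet (2005) and Dalelane (2005) address the complementary problem of matching the best kernel in a large family from the data. That thresholding can beat all linear estimators is known for Besov classes, where sparsity is part of the definition (Donoho, Johnstone, Kerkyacharian and Picard (1996)). We know of no earlier example for a class defined by a bound on $|\phi_g|$ alone.

Lemmas 1–4 lead to Theorems 1 and 2. Lemmas 5–8, which may be read independently of them, lead to Theorem 3.

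## 2. Properties of $R_n(f)$

Write $\phi_n$ for the empirical characteristic function, $\mu$ for the uniform probability on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\Delta|$ for the Lebesgue measure of a set $\Delta$. The letters $c,C$ denote positive constants, not always the same, which depend neither on $n$ nor on $g\in D(f)$.

The kernel with Fourier transform $\chi_n=nm^2/(1+nm^2)$ has risk at $g\in D(f)$ equal to

$$\frac1{2\pi}\int\big[(1-\chi_n)^2|\phi_g|^2+n^{-1}\chi_n^2(1-|\phi_g|^2)\big]\,dt\le I_n. \tag{1}$$

Thus $R_n\le I_n$. The sequence $nI_n$ is increasing. Under (S), splitting the integral for $I_n$ at $|t|=n^{1/(1+\delta)}$ gives the upper bound in

$$c/n\le I_n\le Cn^{-\delta/(1+\delta)}. \tag{2}$$

We first connect (S) and (T) with the tail restriction.

**LEMMA 1.** *Let the density $f$ satisfy $|f(x)-f(y)|\le C|x-y|^\beta$ for all $x,y$, where $0<\beta\le1$. Suppose it satisfies the tail restriction of order $q>(1+\beta)/(1+2\beta)$, for instance $q=1$. Then $f$ is bounded, and* (S) *and* (T) *hold.*

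PROOF. We have $f\ge f(x)/2$ on an interval of length $cf(x)^{1/\beta}$ extending outward from $x$. Hence $f(x)^{1+1/\beta}\le C\min(1,|x|^{-q})$. Therefore $\int_{|x|>t}f^2=O(t^{-q(1+2\beta)/(1+\beta)})$, which gives (T).

Also $\|f(\cdot+h)-f\|^2\le2\sup_x|f(x+h)-f(x)|\le C|h|^\beta$. Parseval's identity with $h=1/z$ yields $\int_{z\le|t|\le2z}m^2\le Cz^{-\beta}$, which gives (S). □

For the lower bound we shall discretize $m$, solve a problem on the circle, and transfer the solution to the line. Assume (S) and (T), taking $1<a<2$ without loss of generality. Fix $\gamma\in(1/a,1)$ and an integer $b\ge1$, and put

$$L=I_n^{-\gamma},\qquad N=\lceil Ln^{2/\delta}\rceil,\qquad m_k=\min\{m(t):|Lt-k|\le b\}.$$

Let $\tilde m(t)=m_k$ for $k\le Lt<k+1$, so that $0\le\tilde m\le m$.

**LEMMA 2.** *Under* (S) *and* (T) *we have $1-m(t)\le C|t|^{(a-1)/2}$, $\|m-\tilde m\|^2=o(I_n)$, and*

$$\frac1{\pi L}\sum_{2b<k\le N}\frac{m_k^2}{1+nm_k^2}\sim I_n. \tag{3}$$

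PROOF. By Parseval's identity,

$$\iint\frac{|\phi_f(t)-\phi_f(s)|^2}{|t-s|^{1+a}}\,ds\,dt=C\int|x|^af^2(x)\,dx<\infty.$$

The inequality of Garsia, Rodemich and Rumsey (1970) gives, for a continuous function $\phi$ on an interval $\Delta$,

$$\sup_{s,t\in\Delta}|\phi(t)-\phi(s)|^2\le C_a|\Delta|^{a-1}\iint_{\Delta\times\Delta}\frac{|\phi(t)-\phi(s)|^2}{|t-s|^{1+a}}\,ds\,dt.$$

The first assertion follows at once. Summing over the intervals $|Lt-k|\le b$, which have bounded overlap, we obtain $\|m-\tilde m\|^2\le CL^{-a}=o(I_n)$.

The map $z\mapsto z(1+nz^2)^{-1/2}$ is a contraction. The triangle inequality in $L_2(0,\infty)$ therefore gives (3) with the sum taken over all $k\ge0$. The terms with $k\le2b$ contribute $O(1/(Ln))$, and by (S) those with $k>N$ contribute $O(n^{-2})$. Both amounts are $o(I_n)$ by (2). □

Let $\rho(\tau)$ be the minimax squared error for estimating $\xi\in[-\tau,\tau]$ from one $N(\xi,1)$ observation. It is the Bayes risk of a symmetric least favorable prior. From Donoho, Liu and MacGibbon (1990) we quote

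$$\rho(\tau)\ge\frac45\,\frac{\tau^2}{1+\tau^2},\qquad\lim_{\tau\to\infty}\rho(\tau)=1. \tag{4}$$

As in Salem and Zygmund (1954), we bound random trigonometric polynomials by examining a grid. By Bernstein's inequality for the derivative, the maximum modulus of a polynomial of degree $N$ is at most twice its maximum modulus on $8N$ equally spaced points.

**LEMMA 3.** *Fix $H>0$ and $0<\eta<1$. For each $n$ let $\tau_1,\dots,\tau_N\in[0,H]$, where $N\le n^C$ and $\sum\tau_k^2\le n^{1-\eta}$. For large $n$ there is a prior on probability densities with respect to $\mu$ of the form*

$$h(y)=\sum_{|k|\le N}\theta_ke^{-iky},\qquad\theta_0=1,\qquad|\theta_{\pm k}|\le n^{-1/2}\tau_k\quad(k\ge1),$$

*such that, for a sample $Y_1,\dots,Y_n$ from $h$ and uniformly in $y$,*

$$E\operatorname{Var}\{h(y)\mid Y_1,\dots,Y_n\}\ge(1-o(1))\,\frac2n\sum_{k=1}^N\rho(\tau_k). \tag{5}$$

PROOF. Let $e_1,\dots,e_{2N}$ list the functions $\sqrt2\cos ky$ and $\sqrt2\sin ky$, and put $h=1+n^{-1/2}\sum\xi_je_j$. Under a measure $\Pi$ let the $\xi_j$ be independent, the two coefficients of frequency $k$ having the least favorable distribution on $[-\tau_k,\tau_k]$. The bounds on $\theta_k$ then hold.

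Put $\epsilon_n=n^{-\eta/4}$ and

$$G=\{\sup|h-1|\le2\epsilon_n\},\qquad G_j=\{\sup|h-1-n^{-1/2}\xi_je_j|\le\epsilon_n\}.$$

The event $G_j$ does not involve $\xi_j$, and $G_j\subset G$ for large $n$. Hoeffding's inequality on the grid gives $1-\Pi(G_j)\le CN\exp(-cn^{\eta/2})\to0$. Under the prior $\Pi(\cdot\mid G)$ the function $h$ is a density. The Bayes risk for $\xi_j$ is at least $\Pi(G_j)$ times the infimum of the Bayes risks $r$ in the one-parameter families

$$h_0+n^{-1/2}\xi_je_j,\qquad\sup|h_0-1|\le\epsilon_n,$$

obtained by revealing the other coefficients.

Let $\tau>0$ be the bound on $\xi_j$. We claim that $r\ge\rho(\tau)-o(1)\tau^2$, uniformly in $j$ and $h_0$. It suffices to check this along sequences for which $\tau\to\tau_0$ and the law $\pi_n$ of $\zeta=\xi_j/\tau$ converges weakly to some $\pi_0$. Under $h_0$ the score $e_j/h_0$ is bounded, has mean 0, and has variance tending to 1. By Taylor's formula and the central limit theorem, the likelihood ratio $\Lambda_n(\zeta)$ converges in distribution in $C[-1,1]$ to

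$$\Lambda(\zeta)=\exp(\tau_0\zeta Z-\tau_0^2\zeta^2/2),\qquad Z\sim N(0,1).$$

Now

$$r/\tau^2=E_{h_0}\min_{|z|\le1}\int(z-\zeta)^2\Lambda_n(\zeta)\,d\pi_n(\zeta),$$

and the minimum is a continuous function of $(\Lambda_n,\pi_n)$. By Fatou's lemma, $\liminf r/\tau^2$ is at least the same expression formed with $(\Lambda,\pi_0)$. By dominated convergence, that expression is the limit of the Gaussian Bayes risks $\rho(\tau)/\tau^2$. This proves the claim.

Since $\rho(\tau)\ge c\tau^2$ on $[0,H]$, summing over $j$ shows that the Bayes risk for $h$ in $L_2(\mu)$ is at least the right side of (5). Finally, average the prior over all rotations of the circle. This preserves each $|\theta_k|$ and, by concavity, does not decrease the Bayes risk. The left side of (5) is now constant in $y$, and so equals the Bayes risk. □

**LEMMA 4.** *Assume* (S) *and* (T). *Let $w$ be a density whose characteristic function $\psi$ is real and vanishes outside $(-b,b)$ and at all nonzero integers. Fix $H>0$, and put*

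$$\Gamma=\sup_t\sum_k|\psi(t-k)|,\qquad\tau_k=\min(n^{1/2}m_k/\Gamma,\ H).$$

*Then*

$$R_n\ge(1-o(1))\,\frac{\|\psi\|^2}{\pi Ln}\sum_{2b<k\le N}\rho(\tau_k). \tag{6}$$

PROOF. Redefine $\tau_k=0$ for $1\le k\le2b$. Since $\Gamma\ge1$, (3) gives

$$\sum_{k=1}^N\tau_k^2\le(1+H^2)\sum_{k=1}^N\frac{\tau_k^2}{1+\tau_k^2}\le CnLI_n=CnI_n^{1-\gamma}.$$

By (2), Lemma 3 applies. For $h$ drawn from its prior, set $g_h(x)=L^{-1}w(x/L)h(x/L)$. This function is nonnegative, and its Fourier transform is

$$\phi_{g_h}(t)=\sum_k\theta_k\psi(Lt-k). \tag{7}$$

At $t=k/L$ the value is $\theta_k$. Hence $g_h$ is a density, and if $X$ has density $g_h$, then $X/L$ reduced modulo $2\pi$ has density $h$. The reduced observations are sufficient, by the form of the likelihood. By (5), the Bayes risk for estimating $g_h$ is at least

$$(1-o(1))\,\frac{\|w\|^2}{L}\,\frac2n\sum_k\rho(\tau_k),$$

which is the right side of (6).

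If $|Lt|\ge b$, the term $k=0$ in (7) vanishes, and every nonzero term has $|\theta_k|\le m(t)/\Gamma$. Thus $|\phi_{g_h}(t)|\le m(t)$ for these $t$.

To obtain this inequality near the origin as well, put $\beta=(a-1)/2$. Let $g_0$ be the density with characteristic function $(1-|Lt|^\beta)_+$, which exists by Pólya's criterion. For fixed $\epsilon\in(0,1)$ let $g=(1-\epsilon)g_h+\epsilon g_0$. Then $|\phi_g|\le m$ still holds for $|Lt|\ge b$. For $|Lt|\le b$ and large $n$, Lemma 2 and $L\to\infty$ give

$$|\phi_g(t)|\le1-\epsilon|Lt/b|^\beta\le m(t).$$

So $g\in D(f)$. A sample from $g$ can be simulated from a sample from $g_h$ without knowledge of $h$. Any estimator of $g$ thus yields a randomized estimator of $g_h$ with $(1-\epsilon)^{-2}$ times the risk. Since $\epsilon$ is arbitrary, (6) follows. □

A triangular $\psi$ now gives an absolute constant.

**THEOREM 1.** *Let the density $f\in L_2$ satisfy* (S) *and* (T). *In particular, $f$ may be any uniformly Hölder continuous density with the tail restriction of order 1. Then*

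$$\Big(\frac8{15}-o(1)\Big)I_n\le R_n\le I_n,$$

*and the upper bound is achieved by a kernel estimator.*

PROOF. The upper bound is (1). In Lemma 4 take $\psi(t)=(1-|t|)_+$, so that $b=\Gamma=1$ and $\|\psi\|^2=2/3$. By (4),

$$\rho(\tau_k)\ge\frac45\,\frac{H^2}{1+H^2}\,\frac{nm_k^2}{1+nm_k^2}.$$

Apply (3) and let $H\to\infty$. □

A different $\psi$ yields the constant 1 when the rate is nearly parametric. In no other case is that constant valid.

**THEOREM 2.** *Under the conditions of Theorem 1, $R_n/I_n\to1$ if and only if $I_{2n}/I_n\to1/2$.*

PROOF. Suppose $I_{2n}/I_n\to1/2$. The identity

$$2I_{2n}-I_n=\frac1{2\pi}\int\frac{m^2}{(1+nm^2)(1+2nm^2)}\,dt$$

shows that $\int_{nm^2\le z}m^2=o(I_n)$ for every fixed $z$. In Lemma 4 take the characteristic function

$$\psi(t)=\frac{\sin\pi t}{\pi t}\,(1-|t|/b)_+.$$

Wherever $n^{1/2}\tilde m<\Gamma H$, either $nm^2\le4\Gamma^2H^2$ or $\tilde m\le m-\tilde m$. By Lemma 2, the integral of $\tilde m^2$ over this set is therefore $o(I_n)$. Hence the indices with $\tau_k<H$ contribute $o(I_n)$ to (3), and (6) gives $\liminf R_n/I_n\ge\rho(H)\|\psi\|^2$. This bound tends to 1 as $H,b\to\infty$.

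For the converse, estimate $\phi_g(t)$ by projecting $\chi_n(t)\phi_n(t)$ onto the disk $|z|\le m(t)$. Projection reduces the squared error by at least $(\chi_n|\phi_n|-m)_+^2$. For $H>1$ let

$$\Xi_n(H)=\{t:H^{-1}\le nm^2(t)\le H\}.$$

For $t$ in this set and large $n$, one of $\cos tX_1$ and $\sin tX_1$ has variance at least $1/4$, and its mean is at most $(H/n)^{1/2}$ in modulus. By the Berry–Esseen theorem, the event $n^{1/2}|\phi_n(t)|\ge(1+H)(1+H^{1/2})$ has probability bounded away from 0, uniformly in $t$ and $g$. On this event the reduction is at least $1/n$, because $\chi_n\ge1/(1+H)$. By (1), for large $n$,

$$R_n\le I_n-c_H|\Xi_n(H)|/n. \tag{8}$$

Now suppose $R_n/I_n\to1$. Then $|\Xi_n(H)|=o(nI_n)$ for every $H$. Writing $z=nm^2$, we have

$$3I_{2n}-I_n-2I_{4n}=\frac1{2\pi}\int\frac{m^2}{1+z}\cdot\frac{3z}{(1+2z)(1+4z)}\,dt=o(I_n),$$

since the second factor is bounded, and is at most $3/H$ off $\Xi_n(H)$. In terms of $d_n=2I_{2n}/I_n-1\in[0,1]$, this says

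$$d_{2n}=\frac{2d_n}{1+d_n}+o(1).$$

Assume $\limsup d_n>0$, and take $0<\epsilon<\min(\frac12,\limsup d_n)$. The map $d\mapsto2d/(1+d)$ is increasing and exceeds $d$ by a fixed positive amount on $[\epsilon,1-\epsilon]$. Starting from a sufficiently large $n$ with $d_n\ge\epsilon$, the sequence $d_{2^jn}$ therefore rises above $1-\epsilon$ and stays there. Then $I_{2^jn}\ge c(1-\epsilon/2)^jI_n$ for all $j$, which contradicts (2) if $\epsilon$ is small. Hence $d_n\to0$. □

We turn to tail restrictions of order $q<1$. Fix $q\in(0,1)$ and put $u=(1-q)/5$. For each *level* $j\ge4$ define

$$L_j=2^j,\qquad M_j=\lceil L_j^{3u}\rceil,\qquad Q_j=\lceil L_j^{2-4u}\rceil,\qquad p_j=c_0L_j^{-q},$$

where $c_0$ makes $\sum p_j=1$. Note that $M_j\le Q_j$. Constants below do not depend on $j$. Divide the positive integers into consecutive blocks $B_4,B_5,\dots$ of sizes $M_4,M_5,\dots$, and write $Q(\ell)=Q_j$ for $\ell\in B_j$.

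We need integers $\lambda_\ell$ such that, for distinct indices $\ell_1,\ell_2,\ell_3$ and integers $|k_i|\le3Q(\ell_i)$,

$$k_1\lambda_{\ell_1}+k_2\lambda_{\ell_2}+k_3\lambda_{\ell_3}=0\quad\text{only if}\quad k_1=k_2=k_3=0. \tag{9}$$

Choose them in succession. For $\ell\in B_j$, the earlier choices exclude at most $\ell^2(6Q_j+1)^3$ values of $\lambda_\ell$. We may thus also arrange $L_j\le\lambda_\ell\le L_j^C$.

Let $w_L$ be the density with characteristic function $(1-L|t|)_+$, and let $F_Q$ be the Fejér kernel:

$$w_L(x)=\frac{L(1-\cos(x/L))}{\pi x^2},\qquad F_Q(y)=\sum_{|k|<Q}\Big(1-\frac{|k|}Q\Big)e^{iky}.$$

We have $0\le w_L\le1/(2\pi L)$, $0\le F_Q\le Q$ and $\int F_Q\,d\mu=1$. For phases $\alpha_\ell$ still to be chosen, set

$$f=\sum_{j\ge4}p_jw_{L_j}P_j,\qquad P_j(x)=\frac1{M_j}\sum_{\ell\in B_j}F_{Q_j}(\lambda_\ell x-\alpha_\ell). \tag{10}$$

Each $w_{L_j}P_j$ is a density, and hence so is $f$. Its characteristic function is supported on $\Theta_0=[-\frac1{16},\frac1{16}]$ and the sets

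$$\Theta_j=\{k\lambda_\ell+s:\ \ell\in B_j,\ 0<|k|<Q_j,\ |s|\le1/L_j\}.$$

By (9), all the intervals involved are disjoint, and on $\Theta_j$

$$m(k\lambda_\ell+s)=\frac{p_j}{M_j}\Big(1-\frac{|k|}{Q_j}\Big)(1-L_j|s|). \tag{11}$$

Since $p_j/M_j\asymp L_j^{-1+2u}$, it follows that

$$|\Theta_j|\asymp L_j^{1-u},\qquad\int_{\Theta_j}m^2\le CL_j^{-1+3u}. \tag{12}$$

**LEMMA 5.** *The phases can be chosen so that the density* (10) *is bounded, is uniformly Hölder continuous, and satisfies the tail restriction of order $q$.*

PROOF. The function $P_j$ is nonnegative and $2\pi$-periodic with mean 1, and $w_L(x)\le L/x^2$. For $t\ge2\pi$, therefore,

$$\int_{|x|>t}f\le C\sum_jL_j^{-q}\min(1,L_j/t)\le Ct^{-q}.$$

Take the phases independent and uniform. For fixed $x$, $M_jP_j(x)/Q_j$ is a sum of independent variables in $[0,1]$ with total mean $M_j/Q_j\le1$. By the exponential Markov inequality, it exceeds $z$ with probability at most $e^{2-z}$. The degree of $P_j$ is at most $L_j^C$, so a union bound over a grid provides phases with $\sup P_j\le CjQ_j/M_j$.

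The $j$-th term of (10) is then bounded by $CjL_j^{-2u}$, and its derivative by $L_j^C$. Its Hölder constant of order $\beta$ is at most $C(jL_j^{-2u})^{1-\beta}L_j^{C\beta}$, which is summable in $j$ for small $\beta>0$. □

Fix such an $f$, and put $\kappa=u/4=(1-q)/20$.

**LEMMA 6.** *Let $f_n$ be formed from a sample from $f$, using either nonrandom kernels or real symmetric kernels in $L_2$ that may depend on the data. Then $n^{1/2-\kappa}\|f_n-f\|^2\to_p\infty$.*

PROOF. Choose $j$ with $L_j^{2-4u}\le n<L_{j+1}^{2-4u}$. Let $\Theta$ be the part of $\Theta_j$ with $|k|\le Q_j/2$ and $|s|\le1/(2L_j)$. By (11), $c\le nm^2\le C$ on $\Theta$, and

$$|\Theta|/n\ge cn^{-(1-3u)/(2-4u)}\ge cn^{-1/2+2\kappa}. \tag{13}$$

Both $\phi_f(t)$ and $\phi_f(2t)$ tend to 0 uniformly on $\Theta$. Thus the planar vector $n^{1/2}\phi_n(t)$ has bounded mean and is asymptotically normal with covariance one half of the identity, uniformly on $\Theta$.

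The transform of $f_n$ is $\chi\phi_n$, where $\chi$ is either nonrandom or real. Let $0<\epsilon<1$. If $|\chi\phi_n-\phi_f|\le\epsilon m$ at $t$, then $\phi_n(t)$ makes an angle at most $\arcsin\epsilon$ with a nonrandom line through 0. This line passes through $\phi_f(t)/\chi(t)$ in the first case and through $\phi_f(t)$ in the second. The event therefore has probability at most $C\epsilon+o(1)$, uniformly on $\Theta$.

By Markov's inequality, with probability at least $1-2C\epsilon-o(1)$ we have $|\chi\phi_n-\phi_f|>\epsilon m$ on at least half of $\Theta$. In that case $\|f_n-f\|^2\ge c\epsilon^2|\Theta|/n$. Now use (13) and let $\epsilon\to0$. □

The better estimator treats each level separately. Fix $j$, omit it from $L_j,M_j,Q_j$, and let $\nu$ be the product of counting measure, Lebesgue measure and $\mu$ on $B_j\times\mathbb R\times\mathbb T$. For $\omega=(\ell,x,y)$ and $g\in D(f)$, put

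$$W_\omega(z)=w_{L/2}(x-z)\,[F_{2Q}(y-\lambda_\ell z)-1],\qquad U(\omega)=E_gW_\omega(X_1).$$

The bounds on $w_{L/2}$ and $F_{2Q}$, with $|F_{2Q}-1|\le(F_{2Q}-1)+2$, give

$$|W_\omega|\le Q/L,\qquad\iint|W_\omega(z)|\,dx\,d\mu(y)\le2,\qquad E_g|W_\omega(X_1)|\le|U(\omega)|+2/L. \tag{14}$$

The next lemma is the sparsity property mentioned in Section 1. Its point is that the bound does not grow with $M$, whereas (14) gives only $\int|U|\,d\nu\le2M$.

**LEMMA 7.** *For every $g\in D(f)$ and $\tau\ge1/L$,*

$$\int\min(U^2,\tau|U|)\,d\nu\le6\tau.$$

PROOF. Let $v=\max(-1,\min(1,U/\tau))$ and $A=\int vU\,d\nu$. Then $0\le A\le2M$, and we must show $A\le6$. Define

$$V_\ell(z)=\iint v(\ell,x,y)\,W_{(\ell,x,y)}(z)\,dx\,d\mu(y),$$

so that $A=E_g\sum_{\ell\in B_j}V_\ell(X_1)$. Expanding the Fejér kernel gives

$$V_\ell(z)=\sum_{0<|k|<2Q}e^{-ik\lambda_\ell z}\,(w_{L/2}*v_{\ell k})(z)$$

for certain functions $v_{\ell k}$. These are bounded and integrable, because $|v|\le\min(1,|U|/\tau)$.

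For $\ell\ne\ell'$, the transform of $V_\ell V_{\ell'}$ is consequently supported within $4/L\le1/4$ of the integers $k\lambda_\ell+k'\lambda_{\ell'}$ with $0<|k|,|k'|<2Q$. On the other hand, $\phi_g$ is supported within $1/16$ of the integers $k''\lambda_{\ell''}$, where $\ell''$ is arbitrary and $|k''|<Q(\ell'')$. By (9) these two sets of integers are disjoint. (If $\ell''$ equals $\ell$ or $\ell'$, combine the two corresponding terms.) Parseval's identity gives $E_gV_\ell(X_1)V_{\ell'}(X_1)=0$.

Since $g$ is a *probability* density, we conclude that

$$A^2\le E_g\Big(\sum_\ell V_\ell(X_1)\Big)^2=\sum_\ell E_gV_\ell^2(X_1).$$

By the Cauchy–Schwarz inequality and (14), the last sum is at most

$$2\int v^2\,E_g|W_\omega(X_1)|\,d\nu\le2\int v^2(|U|+2\tau)\,d\nu\le6A,$$

because $v^2|U|\le vU$ and $\tau v^2\le vU$. □

Now put $\sigma=Q/(Ln)$ and $\tau=1/L+\sigma\log^2n$, and define

$$\hat U(\omega)=n^{-1}\sum_{i=1}^nW_\omega(X_i),\qquad\tilde U=\hat U\,1\{|\hat U|>2\tau\}.$$

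For a random variable $Z$ write $|Z|_r=(E_g|Z|^r)^{1/r}$.

**LEMMA 8.** *Let $r$ be a positive integer. For large $n$, uniformly over $g\in D(f)$ and over the levels with $L\le n^2$,*

$$\Big|\int(\tilde U-U)^2\,d\nu\Big|_r\le C_r\tau.$$

PROOF. By (14), $Z=\hat U-U$ is a sum of independent centered terms bounded by $2\sigma$, and its variance is at most $\sigma(|U|+2\tau)$.

Where $|U|>\tau$, Bernstein's exponential inequality gives $|Z|_{2r}^2\le C_r(\sigma|U|+\sigma^2)$. Since $|\tilde U-U|\le2\tau+|Z|$, we get $|\tilde U-U|_{2r}^2\le C_r\tau|U|$ there. Where $|U|\le\tau$, we use $(\tilde U-U)^2\le2U^2+2\tilde U^2$. Minkowski's inequality and Lemma 7 now give

$$\Big|\int(\tilde U-U)^2\,d\nu\Big|_r\le C_r\tau+2|T|_r,\qquad T=\int_{|U|\le\tau}\tilde U^2\,d\nu.$$

Let $Z'$ be $Z$ with its first term removed. For large $n$, the conditions $|U|\le\tau$ and $|\hat U|>2\tau$ imply $|Z'|>\tau/2$. This event is independent of $X_1$. When $|U|\le\tau$, Bernstein's inequality bounds its probability by $2e^{-c\tau/\sigma}\le2e^{-c\log^2n}$. By symmetry in the observations, for such $\omega$,

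$$E_g\tilde U^2\le\frac QL\,E_g\big[|W_\omega(X_1)|\,1\{|\hat U|>2\tau\}\big]\le\frac{2Q}L\,e^{-c\log^2n}\,E_g|W_\omega(X_1)|.$$

Thus $E_gT\le(4MQ/L)e^{-c\log^2n}$, while always $T\le2MQ/L$ by (14). As $MQ/L\le Cn^2$, it follows that $|T|_r\le C_r/n\le C_r\tau$. □

Assembling the levels, we arrive at

**THEOREM 3.** *Let $0<q<1$ and $\kappa=(1-q)/20$. There is a bounded, uniformly Hölder continuous density $f$, satisfying the tail restriction of order $q$, with the following properties.*

(i) *For all nonrandom kernels, and for all real symmetric kernels chosen from the data, sampling from $f$ gives*

$$n^{1/2-\kappa}\|f_n-f\|^2\to_p\infty.$$

(ii) *There are estimators $g_n$ such that, for every positive integer $r$,*

$$\sup_{g\in D(f)}E_g\|g_n-g\|^{2r}=O\big(n^{-r(1/2+\kappa)}\big).$$

*In particular $R_n/J_n=o(n^{-2\kappa})$, and $n^{1/2+\beta}\|g_n-g\|^2\to0$ almost surely for every $g\in D(f)$ and $\beta<\kappa$.*

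PROOF. Take $f$ from Lemma 5. Part (i) is Lemma 6. For (ii), put

$$L_*=n^{1/(2-u)},\qquad L^*=n^{1/(2-7u)}\le n^2.$$

We define an estimate $\tilde\phi$ of $\phi_g$ on three ranges of frequencies. By the *error* on a range we mean the $|\cdot|_r$-norm of $\int|\tilde\phi-\phi_g|^2$ over it.

On $\Theta_0$ and the $\Theta_j$ with $L_j\le L_*$, take $\tilde\phi=\phi_n$. Since $|\phi_n(t)-\phi_g(t)|_{2r}^2\le C_r/n$, (12) bounds the error by $C_rL_*^{1-u}/n=C_r/L_*$.

For a level with $L_*<L_j\le L^*$, and $k\lambda_\ell+s\in\Theta_j$, we have

$$\iint U(\ell,x,y)e^{i(sx+ky)}\,dx\,d\mu(y)=\Big(1-\frac{L_j|s|}2\Big)\Big(1-\frac{|k|}{2Q_j}\Big)\phi_g(k\lambda_\ell+s).$$

The multiplier of $\phi_g$ is at least $1/4$. Define $\tilde\phi$ on $\Theta_j$ by this equation with $\tilde U$ in place of $U$. By Parseval's identity,

$$\frac1{2\pi}\int_{\Theta_j}|\tilde\phi-\phi_g|^2\le16\int(\tilde U-U)^2\,d\nu.$$

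By Lemma 8, the total error on these levels is at most

$$C_r\sum_{L_*<L_j\le L^*}\big(L_j^{-1}+n^{-1}L_j^{1-4u}\log^2n\big)\le C_r\big(L_*^{-1}+(L^*)^{-1+3u}\log^2n\big).$$

At all remaining frequencies take $\tilde\phi=0$. By (12), the error there is at most $C(L^*)^{-1+3u}$.

Let $g_n$ be the real part of the inverse transform of $\tilde\phi$. The two exponents that have appeared are

$$\frac1{2-u}=\frac12+\frac u{2(2-u)},\qquad\frac{1-3u}{2-7u}=\frac12+\frac u{2(2-7u)}.$$

Both exceed $\frac12+\kappa$, which proves (ii).

Applying (i) to the Watson–Leadbetter kernels gives $n^{1/2-\kappa}J_n\to\infty$, and hence the assertion on $R_n/J_n$. The almost sure statement follows from (ii) with large $r$, by Markov's inequality and the Borel–Cantelli lemma, as in Cheng and Serfling (1979). □

REMARK. The density of Theorem 3 satisfies (S), and $\int|x|^af^2<\infty$ for all $0<a<q$. Hence no exponent $a<1$ would suffice in (T). The case $a=1$ is not decided here. The Hölder exponent in Theorem 3 depends on $q$, and by Lemma 1 it must tend to 0 as $q\to1$. For Lipschitz densities, Lemma 1 shows that $q>2/3$ suffices for Theorem 1. We do not claim that this value, or the constant $8/15$, is best possible. □

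We close by returning to the two groups of results of Cheng and Serfling (1979). Their Lipschitz class $W_s$ has $s=(q+\frac12)/(q+1)$, so Theorem 1 covers every $f\in W_s$ with $7/10<s<1$. For such $f$, any improvement in the order of the mean square error that is uniform over $D(f)$ can be obtained by a change of kernel alone.

Next, let $\phi_f$ decrease algebraically of degree $p>\frac12$, and assume (T). Then (S) holds, $I_n\sim J_n\asymp n^{-(2p-1)/2p}$, and $|\Xi_n(2)|\asymp n^{1/2p}$. Theorem 1 and (8) give

$$\frac8{15}\le\liminf\frac{R_n}{J_n}\le\limsup\frac{R_n}{J_n}<1.$$

By Jensen's inequality, no estimator improves the order $n^{-r(2p-1)/2p}$ of their Theorem 3 uniformly over $D(f)$, for any $r$. In particular, (A) can be achieved in mean, uniformly over $D(f)$, exactly when $p>1$. In this setting nonlinear estimators always improve on the Watson–Leadbetter constant, but never by a factor greater than $15/8$.
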